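# Transfer Learning with Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer from a noisily labeled source domain requires a representation whose class conditionals agree across domains, together with the label distribution of the target. The identifiability theorem of Yu et al. obtains both by matching marginal distributions. It needs the noise transition matrix to be supplied, and it needs an independence condition on the unobserved target conditionals. In this paper, we remove both requirements for linear representations under class-wise location-scale shift. Take any source with finite moments and no mass on hyperplanes. For almost every shift, one unlabeled target domain determines the invariant subspace, the target label distribution, and the transition matrix itself, provided that the source classes are linearly independent on that subspace. No anchor points, clean labels, or further domains are used. We also prove that a single kernel matching estimator recovers all of these quantities at the parametric rate.

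## 1 Introduction

Suppose that we observe pairs $(x^S_1,\hat y_1),\dots,(x^S_m,\hat y_m)$ from a source domain and unlabeled points $x^T_1,\dots,x^T_n$ from a target domain. The labels $\hat y_l$ have been corrupted through a transition matrix $Q$. Under generalized target shift [20], both $P_Y$ and $P_{X|Y}$ differ between the domains. Transfer then relies on conditional invariant components, that is, features $\tau(X)$ whose law given $Y$ is the same in both domains [6].

Yu, Liu, Gong, Zhang, Batmanghelich and Tao [19] weight the noisy labels by a vector $\beta_\rho$ and match the resulting law of $\tau(X)$ to the target. Their main theorem concludes that $\tau$ is conditionally invariant and that the class ratio $\beta=P^T_Y/P^S_Y$ satisfies
$$Q\beta_\rho=\beta .$$
Three difficulties remain. First, this identity gives $\beta$ only after $Q$ has been found by other means. Second, the theorem assumes an independence property of the target conditionals under the learned $\tau$, which cannot be checked. Third, the accompanying convergence bound holds for fixed $\tau$ and $Q$, and convergence of the learned representation is left open.

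Our starting point is that a conditional shift acts on the clean classes rather than the noisy ones, so it carries information about $Q$. To use this information, we split $\beta_\rho$ into the columns of a matrix $B$ and give each column its own location-scale map. We prove that matching then forces the representation to be the true one and forces
$$QB=\operatorname{diag}(\beta).$$
The row sums of this identity give the earlier one. Unlike the earlier one, it can be solved for both $Q$ and $\beta$. The independence assumption on the target is not needed, the class conditionals are nonparametric, and the invariant subspace may be as small as a line. We further show that the representation, $Q$ and $P^T_Y$ can be estimated jointly with error $O(m^{-1/2}+n^{-1/2})$.

Our results concern the linear model of [19] under location-scale shift, and they exclude a null set of shifts. They therefore do not replace the theorem of [19] for arbitrary nonlinear $\tau$. Section 3 shows that, for general sources, neither a restriction on the shift nor an exceptional set can be avoided when $Q$ is unknown.

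## 2 Related Work

### 2.1 Classification with Unknown Label Noise

A noisy source distribution does not determine $Q$. Identifiability has been obtained from anchor points or mutual irreducibility [11, 15], from sufficiently scattered posteriors [10], and from repeated noisy labels or conditionally independent features [12]. Recovering latent classes from several label-shifted domains also uses anchors [14]. We need none of these conditions. For example, our classes may be mixtures of the same Gaussians in slightly different proportions, so that no posterior is ever close to 0 or 1.

### 2.2 Generalized Target Shift Methods

Matching through class-wise location-scale maps is due to Zhang et al. [20], and Gong et al. [6] combined it with a learned projection. Together with [19], these are the closest works. Both use clean labels and assume an independence property of the transformed class conditionals. Later single-source guarantees use cluster structure or cyclical monotonicity [8, 13, 16]. Other guarantees use several source domains [9, 17]. That marginal matching can exchange labels is well known [3, 17]. For a fixed invariant representation and clean labels, parametric rates for $P^T_Y$ are also known [5, 7]. To our knowledge, no earlier result identifies the invariant subspace and $Q$ from one source and one target for general class conditionals.

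All finite mixtures from a family are identifiable exactly when the family is linearly independent [18]. Location-scale families need not be, since a box is a union of two boxes. We therefore prove generic identifiability, in the spirit of [1], except that the source is arbitrary and only the shift is generic. Our dimension counts are inspired by the theory of secant varieties [4]. The passage from identifiability to rates follows the usual analysis of minimum distance estimators; see [2] for the kernel case.

## 3 The Effects of Unknown Label Noise

Let $X\in\mathbb R^d$, and let there be $c\ge2$ classes. Write $S_i$ and $T_i$ for the clean class conditionals in the source and target. Their priors $\pi$ and $\alpha$ lie in the open simplex $\Delta$, and $\beta_i=\alpha_i/\pi_i$. The noisy label is independent of $X$ given $Y$, and the matrix $Q_{ik}=P(\hat Y=k\mid Y=i)$ is invertible. The observable measures are
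$$\nu_k=P^S(X\in\cdot\,,\hat Y=k)=\sum_i\pi_iQ_{ik}S_i,\qquad T=\sum_i\alpha_iT_i .$$
We write $g\mu$ for the image of a measure $\mu$ under a map $g$, and $\Pi_U$ for the orthogonal projection onto a subspace $U$.

Theorem 1 of [19] has two hypotheses, which we give in the form used in its proof:

- **(H1)** $\tau S_1,\dots,\tau S_c$ are linearly independent.
- **(H2)** The spaces $\operatorname{span}\{\tau S_i,\tau T_i\}$, $i=1,\dots,c$, form a direct sum.

It states that the equation
$$\sum_k\beta_\rho(k)\,\tau\nu_k=\tau T\tag{1}$$
then implies $\tau T_i=\tau S_i$ for all $i$ and $Q\beta_\rho=\beta$. Conversely, (H1) and $\tau T_i=\tau S_i$ imply (H2). Thus, given (H1) and Eq. (1), assuming (H2) is equivalent to assuming that the learned $\tau$ is conditionally invariant.

**Location-scale shift.** Fix $0\le d'<d$. We treat two versions of the model simultaneously.

- In the *subspace version*, $U$ is any $d'$-dimensional subspace. The set $G_U$ consists of the maps $g(x)=Ax+v$, where $A$ is symmetric positive definite, $A$ is the identity on $U$, and $v\in U^\perp$.
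- In the *coordinate version*, $U$ is spanned by $d'$ coordinate axes, and $A$ is also required to be diagonal.

Let $\Theta$ be the real analytic manifold of tuples $\theta=(U,g_1,\dots,g_c)$ with all $g_i\in G_U$. The model is that $T_i=g_iS_i$ for an unknown $\theta\in\Theta$. Since $\Pi_Ug_i=\Pi_U$, the features $\Pi_UX$ are conditionally invariant.

**Unknown flip rates.** Let $\tau$ be conditionally invariant and satisfy (H1), and let $Q$ have positive entries. Replace class 1 by
$$S_1'=(1-\epsilon)S_1+\epsilon S_2,\qquad T_1'=(1-\epsilon)T_1+\epsilon T_2 .$$
Rewrite each $\nu_k$ using
$$a_1S_1+a_2S_2=\frac{a_1}{1-\epsilon}S_1'+\Big(a_2-\frac{\epsilon a_1}{1-\epsilon}\Big)S_2,$$
and rewrite $T$ in the same way. For small $\epsilon>0$, all coefficients stay positive. We obtain a second model with the same observable measures, also satisfying (H1) and (H2), but with $\alpha_1'\ne\alpha_1$. Hence these hypotheses do not determine $P^T_Y$ when $Q$ is unknown. If the first model is a location-scale shift with $g_1=g_2$, then so is the second. Some exceptional shifts must therefore be excluded.

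**Spurious matches.** Even when $Q$ is known, Eq. (1) can give a wrong answer on an open set of shifts. Take $d=6$, $U=\operatorname{span}(e_6)$, $\mu=e_5+e_6$, $S_1=N(\mu,I)$ and $S_2=N(-\mu,I)$. In the subspace version, choose $g_1,g_2$ so that $T_i=N(m_i,A_i^2)$, where
$$A_i^2=I+\tfrac12(e_ie_5^\top+e_5e_i^\top),\qquad m_1=e_3-e_5+e_6,\qquad m_2=e_4+e_5-e_6 .$$
The map $\tau(x)=w^\top x$ satisfies $\tau T_1=\tau S_2$ and $\tau T_2=\tau S_1$ when
$$w^\top(A_1^2-I)w=w^\top(A_2^2-I)w=w^\top(m_1+\mu)=w^\top(m_2-\mu)=0 .$$
These equations hold at $w=e_5$, where their gradients $e_1,\ e_2,\ e_3+2e_6,\ e_4-2e_6$ are independent. By the implicit function theorem, a nearby solution exists for every nearby $\theta$. This $\tau$ satisfies (H1) and solves Eq. (1), but with $\alpha_1$ and $\alpha_2$ exchanged. The method below is correct almost everywhere on this open set.

## 4 Transfer Learning without the Transition Matrix

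We first state the matching equation and the identifiability theorem. We then give a loss function and a reweighting formula, and finally analyze convergence.

### 4.1 Identifying Invariant Components and Label Noise

We look for $(W,h_1,\dots,h_c)\in\Theta$ and $B\in\mathbb R^{c\times c}$ such that
$$\sum_{j=1}^c h_jf_j=T,\qquad\text{where } f_j=\sum_kB_{kj}\nu_k .\tag{2}$$
This equation involves only observable measures, and $B$ has no sign constraint. Projecting it onto $W$ gives Eq. (1) with $\tau=\Pi_W$ and $\beta_\rho=B\mathbf 1$. The true $\theta$, together with $B^*=Q^{-1}\operatorname{diag}(\beta)$, is a solution.

Call a finite signed measure *regular* if its total variation measure has finite moments of all orders and gives zero mass to every affine hyperplane. Null sets on manifolds refer to Lebesgue measure in charts.

**Theorem 1.** *Let $S_1,\dots,S_c$ be any regular probability measures. There is a null set $\mathcal N\subset\Theta\times\Delta$ such that the following holds for all $(\theta,\alpha)\notin\mathcal N$, all $\pi\in\Delta$, all invertible $Q$, and every solution of Eq. (2).*

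*(a) The measures $h_1f_1,\dots,h_cf_c$ are $\alpha_1T_1,\dots,\alpha_cT_c$ in some order.*

*(b) If $\Pi_US_1,\dots,\Pi_US_c$ are linearly independent, then $W=U$. In particular, $\Pi_WT_i=\Pi_WS_i$ for all $i$. Moreover, after renumbering the terms of Eq. (2),*
$$h_i=g_i,\qquad f_i=\alpha_iS_i,\qquad QB=\operatorname{diag}(\beta).$$

The proof is in Appendix A. Part (a) uses no independence assumption. Part (b) uses (H1) only at the true subspace and assumes nothing about the learned one.

Let $\tilde\pi$ be the distribution of $\hat Y$. Since $Q\mathbf 1=\mathbf 1$, part (b) gives
$$\beta_i=\frac1{(B^{-1}\mathbf 1)_i},\qquad Q=\operatorname{diag}(\beta)B^{-1},\qquad \alpha=B^\top\tilde\pi .\tag{3}$$
The renumbering only reflects the choice of names for the clean classes. Under the usual condition $Q_{ii}>Q_{ik}$ for $k\ne i$, it is fixed by placing the row maxima of $Q$ on the diagonal.

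In case (b), $d'$ need not be known either: it is the largest dimension for which Eq. (2) is solvable. Indeed, a solution with a larger $W$ would remain a solution on every admissible $d'$-dimensional subspace of $W$, and these cannot all equal $U$.

#### 4.1.1 Class-wise Denoising MMD Loss

Let $\psi$ be the feature map of the Gaussian kernel $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$, with $\sigma>0$ fixed. For $\zeta=(W,h_1,\dots,h_c,B)$, the empirical squared maximum mean discrepancy (MMD) between the two sides of Eq. (2) is
$$\hat{\mathcal D}(\zeta)=\Big\|\frac1m\sum_{l=1}^m\sum_{j=1}^cB_{\hat y_lj}\,\psi(h_j(x^S_l))-\frac1n\sum_{l=1}^n\psi(x^T_l)\Big\|^2 .\tag{4}$$
Let $\mathcal D(\zeta)$ be the same expression with the averages replaced by expectations. It vanishes exactly when Eq. (2) holds. From a minimizer $\hat\zeta$ of Eq. (4), we compute $\hat Q$ and $\hat\alpha$ by Eq. (3), using the empirical label frequencies for $\tilde\pi$.

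### 4.2 Importance Reweighting

Theorem 1 identifies the whole joint distribution in the target domain. For a classifier $F$ and a bounded loss $\ell$, a correctly numbered solution satisfies
$$\mathbb E^T\ell(F(X),Y)=\mathbb E^S\sum_jB_{\hat Yj}\,\ell\big(F(h_j(X)),j\big).$$
The target risk is thus an expectation over noisy source data. The classifier may use all the features, including those that are not invariant.

### 4.3 Convergence Analysis

Assume that the two samples are i.i.d. and independent of each other. For $\delta\in(0,1)$, put
$$\varepsilon=\sqrt{\Big(\frac1m+\frac1n\Big)\log\frac e\delta}.$$

**Theorem 2.** *The null set in Theorem 1 can be chosen so that the following also holds under the hypotheses of part (b). Let $\mathcal C\subset\Theta\times\mathbb R^{c\times c}$ be a compact set containing $(\theta,B^*)$. There are constants $C,\varepsilon_0>0$, independent of $m,n,\delta$, such that with probability at least $1-\delta$, every minimizer $\hat\zeta$ of $\hat{\mathcal D}$ on $\mathcal C$ satisfies $\mathcal D(\hat\zeta)\le C\varepsilon^2$. If $\varepsilon\le\varepsilon_0$, then on the same event and after renumbering,*
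$$\|\Pi_{\hat W}-\Pi_U\|+\|\hat Q-Q\|+\|\hat\alpha-\alpha\|+\sum_i\|\hat h_i-g_i\|\le C\varepsilon .$$

Here affine maps are compared through their coefficients. The proof is in Appendix B.

Theorem 2 of [19] bounds the excess of its matching loss by $O(m^{-1/4}+n^{-1/4})$, with the representation and $Q$ held fixed. Here both are learned, the loss is $O(m^{-1}+n^{-1})$, and the parameters themselves converge. The order $n^{-1/2}$ for $\hat\alpha$ is the one obtained by counting clean target labels. The constants depend on $\mathcal C$ and on the distributions. By Section 3, they cannot stay uniform as $g_1$ approaches $g_2$.

## 5 Conclusion

We have shown that a location-scale shift between domains generically reveals the label noise in the source. For linear representations, this removes both the known transition matrix and the independence assumption on the target from the theorem of [19], and it gives joint convergence at the parametric rate. Our estimator is a global minimizer of a non-convex loss. Computing it efficiently, and extending Theorem 1 to learned nonlinear representations, remain open.

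## Appendix A. Proof of Theorem 1

Let $\mathcal F=\operatorname{span}\{S_i\}=\operatorname{span}\{\nu_k\}$. This space does not depend on $\pi$ or $Q$, and all its elements are regular. Eq. (2) reads
$$\sum_i\alpha_ig_iS_i=\sum_jh_jf_j,\qquad f_j\in\mathcal F.\tag{A.1}$$
Let $\mathcal J$ be the span of the tempered distributions $\partial^a(x^bf)$, where $f\in\mathcal F$ and $a,b$ are multi-indices. An invertible affine map acts on distributions by $\langle gD,\phi\rangle=\langle D,\phi\circ g\rangle$. Put $\phi_y=k(\cdot,y)$ and $\mathcal T=\operatorname{span}\{\phi_y:y\in\mathbb R^d\}$. All curves below are real analytic and are defined on open intervals containing 0. We use four elementary facts.

**(F1)** $\mathcal T$ separates tempered distributions, because the Fourier transform of a Gaussian has no zeros. Hence every linear functional on a finite-dimensional space of such distributions is given by an element of $\mathcal T$. In particular, $D$ belongs to a finite-dimensional space $\mathcal E$ if every $\phi\in\mathcal T$ that annihilates $\mathcal E$ also annihilates $D$.

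**(F2)** For $D\in\mathcal J$, the function $g\mapsto\langle gD,\phi_y\rangle$ is analytic on the invertible affine maps. It is a sum of integrals, against finite measures, of a polynomial times $\phi_y(Ax+v)$. These integrands are holomorphic in $(A,v)$ and uniformly bounded on a small complex neighborhood, because $\operatorname{Re}(A^\top A)$ stays positive definite there.

**(F3)** For curves $g(t)$ of invertible affine maps and $f(t)\in\mathcal F$, every derivative of $g(t)f(t)$ at $t=0$, tested against $\mathcal T$, belongs to $g(0)\mathcal J$. To see this, write $\phi\circ g(t)=(\phi\circ g(0))\circ(g(0)^{-1}g(t))$ and apply the chain rule.

**(F4)** Translates of a nonzero finite signed measure by distinct vectors are linearly independent. Its Fourier transform is nonzero on an open set, and distinct characters are independent on every open set.

We need four lemmas. Lemma A.1 shows that a measure moved by location-scale maps cannot stay in a finite-dimensional space. Lemmas A.2 and A.3 allow us to treat the terms of a generic mixture separately. Lemma A.4 turns a non-null set of false solutions into an analytic family.

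**Lemma A.1.** *Let $f\ne0$ be regular, and let $g_t(x)=A_tx+v_t$ be a curve with each $A_t$ symmetric positive definite. If the measures $g_tf$ span a finite-dimensional space, then $g_t$ is constant.*

**Proof.** Fix a compact interval $J$ of parameters, and let $I\subset J$ be any closed interval of positive length. By (F1) and (F2), the measures with $t\in I$ already span the whole space. Choose a basis $g_{t_l}f$ with all $t_l\in I$. The coordinates of $g_tf$ are continuous in $t$, so
$$|g_tf|\le C_I\sum_l|g_{t_l}f|\qquad(t\in J).$$

On the $(d+1)$-dimensional space of affine functions $w:\mathbb R^d\to\mathbb R$, define, for integers $p\ge1$,
$$L_tw=w\circ g_t,\qquad \|w\|_p=\|w\|_{L^p(|f|)},\qquad N_p(w)=\max_{t\in J}\|L_tw\|_p .$$
Both $\|\cdot\|_p$ and $N_p$ are norms, because $f$ is regular. Since $\|L_tw\|_p^p=\int|w|^p\,d|g_tf|$, after enlarging $C_I$ we have
$$\max_{t\in I}\|L_tw\|_p\le N_p(w)\le C_I^{1/p}\max_{t\in I}\|L_tw\|_p .\tag{A.2}$$

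By John's theorem, there are invertible matrices $E_p,F_p$ such that the norms $N_p(E_p\,\cdot)$ and $\|F_p\,\cdot\|_p$ lie between a fixed Euclidean norm and $\sqrt{d+1}$ times that norm. The matrices $M_p(t)=F_p^{-1}L_tE_p$ are then bounded uniformly in $p$ and $t\in J$. Their entries lie in a fixed finite-dimensional space of continuous functions of $t$. Along a subsequence $p\to\infty$, therefore, $M_p\to M$ uniformly on $J$, and the two norms converge locally uniformly to norms $n_1,n_2$.

Eq. (A.2) gives $n_1(w)=\max_{t\in I}n_2(M(t)w)$ for every $I$. Shrinking $I$ to a point gives $n_2(M(t)w)=n_1(w)$ for every $t\in J$. Hence $M(t)$ is invertible and $M(t')^{-1}M(t)$ preserves $n_1$, so its eigenvalues have modulus one.

This matrix is a limit of conjugates of $L_{t'}^{-1}L_t$ and so has the same characteristic polynomial. Modulo constant functions, $L_{t'}^{-1}L_t$ acts as $A_{t'}^{-1}A_t$. The latter is similar to the positive definite matrix $A_{t'}^{-1/2}A_tA_{t'}^{-1/2}$, which must therefore be the identity. Thus $A_t$ is constant. By (F4), $v_t$ takes finitely many values, so it is constant too. ∎

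Call $\theta\in\Theta$ *good* if the sum $\sum_ig_i\mathcal J$ is direct and $\ker(A_i-I)=U$ for every $i$, where $A_i$ is the linear part of $g_i$. The second condition means that any one of the maps $g_i$ determines $U$.

**Lemma A.2.** *Almost every $\theta\in\Theta$ is good.*

**Proof.** The kernel condition fails only when some $A_i-I$ is singular on $U^\perp$, which is a null event. The space $\mathcal J$ is a countable increasing union of finite-dimensional spaces. It therefore suffices to prove directness almost everywhere for one such space $\mathcal J_0$.

Choose a basis $D_1,\dots,D_r$ of $\mathcal J_0$. By (F1), there are points $y_1,\dots,y_r$ for which $(\langle D_a,\phi_{y_b}\rangle)_{a,b}$ is invertible. Fix $U$, a unit vector $e\in U^\perp$, and $L>0$. Consider the $cr\times cr$ matrix
$$\big(\langle g_iD_a,\phi_{y_b+jLe}\rangle\big)_{(i,a),(j,b)} .$$
When $g_i$ is translation by $iLe$, each diagonal block is the invertible matrix above. The other blocks tend to zero as $L\to\infty$, by dominated convergence. For a large fixed $L$, the determinant is thus a nonzero analytic function on the connected manifold $G_U^c$. It vanishes only on a null set, and elsewhere $\sum_ig_i\mathcal J_0$ is direct. Directness is an open condition on $\theta$, so Fubini's theorem completes the proof. ∎

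**Lemma A.3.** *Let $\theta(t)\in\Theta$ and $f_i(t)\in\mathcal F$ be curves, with $\theta(0)$ good. If $\sum_ig_i(t)f_i(t)$ stays in a finite-dimensional space, then each term stays in a finite-dimensional space. If the sum is constant, then each term is constant.*

**Proof.** Let $D_{i,r}\in g_i(0)\mathcal J$ be the $r$-th derivative of term $i$ at 0, as in (F3). Suppose that the sum stays in $\mathcal E$. By (F1), $\sum_iD_{i,r}\in\mathcal E$ for all $r\ge0$. Let $\mathcal E_i$ be the projection of $\mathcal E\cap\bigoplus_lg_l(0)\mathcal J$ onto the $i$-th summand. It is finite-dimensional and contains every $D_{i,r}$. If $\phi\in\mathcal T$ annihilates $\mathcal E_i$, then $\langle g_i(t)f_i(t),\phi\rangle$ is analytic with zero Taylor series, so it vanishes identically. By (F1), term $i$ stays in $\mathcal E_i$.

If the sum is constant, directness gives $D_{i,r}=0$ for all $r\ge1$, and analyticity shows that each term is constant. ∎

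**Lemma A.4.** *Let $M,M'$ be real analytic manifolds, and let $Z$ be the common zero set of a family of analytic functions on an open subset of $M\times M'$. If the projection of $Z$ to $M$ is not null, then $Z$ contains the graph of an analytic map defined on a nonempty open subset of $M$.*

**Proof.** We first show, by induction on the ambient dimension, that a common zero set of analytic functions is a countable union of analytic submanifolds. Dimension zero is clear. Work in one of countably many connected charts. If all the functions vanish identically there, we are done. Otherwise choose one, $\varphi$, that does not. Every zero of $\varphi$ has finite order, so it lies on one of the countably many hypersurfaces $\{\partial^a\varphi=0,\ \nabla\partial^a\varphi\ne0\}$. Apply the induction hypothesis on each of these.

One of the submanifolds making up $Z$ has a non-null image in $M$. By Sard's theorem, its projection to $M$ is a submersion at some point. The analytic implicit function theorem gives the required local section. ∎

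**Proof of Theorem 1.** Eq. (A.1) is homogeneous in $(\alpha,f)$, so we may let $\alpha$ range over $(0,\infty)^c$. Write $\theta'=(W,h_1,\dots,h_c)$ and $q=\dim G_U>0$.

Let $Z$ be either the set of solutions $(\theta,\alpha,\theta',f)$ of Eq. (A.1) that violate (a), or the set of those that violate (b). The latter means that the $\Pi_US_i$ are independent, but no renumbering gives $W=U$, $h_i=g_i$ and $f_i=\alpha_iS_i$ for all $i$. Both violations are open conditions. By (F1) and (F2), Eq. (A.1) is a family of analytic equations.

Suppose that the projection of $Z$ to $(\theta,\alpha)$ is not null. Lemma A.4 gives analytic maps $\theta'(\theta,\alpha)$ and $f_j(\theta,\alpha)$, defined on a product of connected open sets $O_1\times O_2$, whose graph lies in $Z$. After shrinking these sets, $\theta'$ has constant rank. We derive a contradiction in four steps.

*Step 1: $\theta'$ depends only on $\theta$, through a local diffeomorphism.* Take $(\theta,\alpha)$ with $\theta$ good. Near this point, the level set of $\theta'$ is an analytic ball of dimension at least $c$. Along any curve in this ball starting at $(\theta,\alpha)$, the left side of Eq. (A.1) stays in the fixed space $\sum_jh_j\mathcal F$. By Lemmas A.3 and A.1, every $g_i$ is constant along the curve, and hence so is $U$.

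The ball therefore lies in $\{\theta\}\times O_2$ and has dimension exactly $c$. So $\theta'$ has rank $\dim\Theta$, and $\partial_\alpha\theta'=0$ at this point. Good points are dense, so both statements hold throughout. After shrinking $O_1$, we have $\theta'=\chi(\theta)$ for an analytic diffeomorphism $\chi$ onto an open subset of $\Theta$.

*Step 2: each class belongs to a single term.* Differentiating Eq. (A.1) in $\alpha_i$ at a fixed point of $O_2$ gives
$$g_iS_i=\sum_jh_jf_{ij}(\theta),\tag{A.3}$$
with analytic $f_{ij}:O_1\to\mathcal F$. Let $O^*$ be the set of $\theta\in O_1$ for which both $\theta$ and $\chi(\theta)$ are good. It has full measure by Lemma A.2. On $O^*$, directness gives
$$f_j(\theta,\alpha)=\sum_i\alpha_if_{ij}(\theta).\tag{A.4}$$

Fix $\theta\in O^*$ and $i$. Let $\Lambda_i$ be a small ball around $\theta$ in the submanifold on which $U$ and $g_i$ are fixed. Its dimension is $(c-1)q$. Along a curve in $\Lambda_i$ starting at $\theta$, the left side of Eq. (A.3) is constant. By Lemma A.3, applied at $\chi(\theta)$, each term $h_j(t)f_{ij}(t)$ equals a fixed regular measure $\eta_j$. If $f_{ij}(\theta)\ne0$, then $\eta_j\ne0$ and $h_j(t)^{-1}\eta_j\in\mathcal F$. The inverse maps also have symmetric positive definite linear parts, so Lemma A.1 shows that
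$$f_{ij}(\theta)\ne0\ \Longrightarrow\ h_j\text{ and }W\text{ are constant on }\Lambda_i.\tag{A.5}$$
If this happened for two indices $j$, then $\chi$ would map $\Lambda_i$ into a manifold of dimension $(c-2)q$, which is impossible. Since $g_iS_i\ne0$, exactly one index $j=j(i)$ has $f_{ij}(\theta)\ne0$.

*Step 3: different classes belong to different terms.* Fix $\theta^0\in O^*$, with its indices $j(i)$. Shrink $O_1$ around $\theta^0$ so that every $f_{i,j(i)}$ stays nonzero. The other $f_{ij}$ then vanish on the dense set $O^*\cap O_1$, and hence on $O_1$. Thus
$$g_iS_i=h_{j(i)}f_{i,j(i)}\quad\text{on }O_1.\tag{A.6}$$
Suppose that $j(i)=j(l)=j$ with $i\ne l$. Take a small $(c-1)q$-dimensional ball around $\chi(\theta^0)$ on which $W$ and $h_j$ are fixed. On its preimage under $\chi$, both $g_iS_i$ and $g_lS_l$ stay in $h_j\mathcal F$. By Lemma A.1, $g_i$ and $g_l$ are constant there, and so is $U$. The preimage thus lies in a manifold of dimension $(c-2)q$, which is again impossible.

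We may therefore renumber so that $j(i)=i$. Eqs. (A.4) and (A.6) give $h_if_i=\alpha_ig_iS_i$ at $\theta^0$. This contradicts the first choice of $Z$.

*Step 4: the subspace and the clean classes are correct.* Take the second choice of $Z$. Let $e\in U^\perp$. Starting at $\theta^0$, add $te$ to the translation part of $g_1$. For small $t$, this curve lies in $\Lambda_2$, so $W$ is constant by Eq. (A.5). Projecting Eq. (A.6) onto $W$ shows that the translates of $\Pi_Wg_1S_1$ by $t\Pi_We$ all lie in $\Pi_W\mathcal F$. By (F4), $\Pi_We=0$. Hence $U^\perp\subset W^\perp$, and $W=U$ because the dimensions agree.

At $\theta^0$, projecting Eq. (A.6) onto $U$ now gives $\Pi_US_i=\Pi_Uf_{ii}$. The hypothesis of (b) says that $\Pi_U$ is injective on $\mathcal F$. Hence $f_{ii}=S_i$, $f_i=\alpha_iS_i$, and $g_iS_i=h_iS_i$.

Let $\Sigma$ be the covariance of $S_i$, which is positive definite by regularity. Let $A,A'$ be the linear parts of $g_i,h_i$. Equality of covariances gives
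$$(\Sigma^{1/2}A\Sigma^{1/2})^2=(\Sigma^{1/2}A'\Sigma^{1/2})^2 .$$
Positive definite square roots are unique, so $A=A'$. Equality of means then gives $g_i=h_i$. This contradicts the second choice of $Z$.

Both sets $Z$ therefore have null projections. These projections are invariant under rescaling $\alpha$, so their union meets $\Theta\times\Delta$ in a null set $\mathcal N$, which does not depend on $\pi$ or $Q$. Finally, in case (b) the $S_i$ are independent, and
$$\alpha_jS_j=f_j=\sum_i\pi_i(QB)_{ij}S_i$$
gives $QB=\operatorname{diag}(\beta)$. ∎

## Appendix B. Proof of Theorem 2

Let $\hat\Psi(\zeta)$ be the vector inside the norm in Eq. (4), and let $\Psi(\zeta)=\mathbb E\hat\Psi(\zeta)$. Lemmas B.1 and B.2 show that the matching equation is nondegenerate at the truth. Lemma B.3 bounds the sampling error uniformly.

Write $x=(u,z)\in U\oplus U^\perp$. Let $\mathcal V_i$ be the linear space of affine vector fields $V$ with $\operatorname{div}(VS_i)\in\mathcal F$.

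**Lemma B.1.** *Suppose that $\Pi_U$ is injective on $\mathcal F$. If $V\in\mathcal V_i$ has the form $V(u,z)=(0,Fu+Hz+b)$, where $H$ is symmetric, then $V=0$.*

**Proof.** Put $f=\operatorname{div}(VS_i)$, so that $\int\phi\,df=-\int\langle V,\nabla\phi\rangle\,dS_i$ for test functions $\phi$. By regularity and a cutoff argument, this extends to smooth $\phi$ such that $\phi$ and $\nabla\phi$ grow at most polynomially. The right side vanishes when $\phi$ depends only on $u$. Hence $\Pi_Uf=0$, and so $f=0$.

Let $\mu,\Sigma$ be the mean and covariance of $S_i$, and let $M$ be the linear part of $V$. Linear $\phi$ now give $V(\mu)=0$, and quadratic $\phi$ give $M\Sigma+\Sigma M^\top=0$. Thus $\Sigma^{-1/2}M\Sigma^{1/2}$ is skew-symmetric. Its eigenvalues are real, because $M$ is block triangular with diagonal blocks $0$ and $H$. Therefore $M=0$, and then $V=0$. ∎

**Lemma B.2.** *For almost every $\theta$ satisfying the hypothesis of Theorem 1(b), and for every $\alpha\in\Delta$, the differentials of the functions*
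$$(\theta',f)\mapsto\Big\langle\sum_jh_jf_j,\phi_y\Big\rangle,\qquad y\in\mathbb R^d,$$
*at $\theta'=\theta$, $f_j=\alpha_jS_j$ have no common nonzero kernel vector.*

**Proof.** We may assume that $\theta$ is good. Let $(\dot\theta,\dot f)$ be a common kernel vector, and put $V_i(x)=A_i^{-1}\dot g_i(x)$. The derivative of the $i$-th term is
$$g_i\big(\dot f_i-\alpha_i\operatorname{div}(V_iS_i)\big)\in g_i\mathcal J .$$
By (F1) and directness, each of these is zero. Hence $V_i\in\mathcal V_i$, and it suffices to show that $\dot\theta=0$.

In the coordinate version, $U$ is locally constant and $V_i$ has the form in Lemma B.1 with $H$ diagonal. So $V_i=0$, as required.

In the subspace version, write $g_i(u,z)=(u,Kz+v)$. Local coordinates on $\Theta$ are obtained by varying each pair $(K,v)$, and then rotating $U$ and conjugating all the maps by $e^\Omega$. Here $\Omega(u,z)=(Ez,-E^\top u)$ for a linear map $E:U^\perp\to U$. Differentiation gives
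$$V_i(u,z)=\Big(E\big((K-I)z+v\big),\ (I-K^{-1})E^\top u+K^{-1}(\dot Kz+\dot v)\Big),$$
where $\dot K$ is symmetric. Fix $U$, and let $\Xi_{K,v}$ be the linear map sending $(E,\dot K,\dot v)$ to this field modulo $\mathcal V_i$. As $\lambda\downarrow0$, the map $\lambda\Xi_{\lambda I,0}$ converges to
$$(E,\dot K,\dot v)\mapsto(0,-E^\top u+\dot Kz+\dot v)\bmod\mathcal V_i,$$
which is injective by Lemma B.1. Thus $\Xi_{\lambda I,0}$ is injective for small $\lambda>0$. Some maximal minor of $\Xi_{K,v}$ is then a nonzero analytic function on $G_U$, so $\Xi_{K,v}$ is injective for almost every $(K,v)$.

This holds for each $i$ and each $U$ under consideration, and injectivity is an open condition on $\theta$. By Fubini's theorem, outside a null set the conditions $V_i\in\mathcal V_i$ force $\dot\theta=0$. ∎

**Lemma B.3.** *Let $\tilde\pi_m$ be the vector of empirical noisy label frequencies. With probability at least $1-\delta$,*
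$$\Gamma:=\sup_{\zeta\in\mathcal C}\|\hat\Psi(\zeta)-\Psi(\zeta)\|+\|\tilde\pi_m-\tilde\pi\|\le C\varepsilon .$$

**Proof.** Choose a ball $\mathcal B$ in the $d(d+1)$-dimensional space of affine maps that contains every $h_j$ occurring in $\mathcal C$. For each noisy label $k$, put
$$\xi_k(h)=\frac1m\sum_l\mathbf 1\{\hat y_l=k\}\,\psi(h(x_l^S))-\int\psi(h(x))\,d\nu_k(x).$$
The derivatives of the Gaussian feature map of each order are bounded in norm. Hence the derivatives of $h\mapsto\psi(h(x))$ up to order $r$ have norm at most $C_r(1+\|x\|)^r$. Take an integer $r>d(d+1)/2$. The Sobolev embedding $H^r(\mathcal B)\subset L^\infty(\mathcal B)$, applied to the inner products of $\xi_k$ with unit vectors, gives
$$\mathbb E\sup_{\mathcal B}\|\xi_k\|^2\le C\sum_{|a|\le r}\int_{\mathcal B}\mathbb E\|\partial^a\xi_k(h)\|^2\,dh\le\frac{C'}m .$$
The last step holds because each derivative is an average of $m$ independent centered vectors with bounded second moments.

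The target average and $\tilde\pi_m$ have mean squared errors at most $1/n$ and $1/m$. Since $B$ is bounded on $\mathcal C$, we get $\mathbb E\Gamma\le C(m^{-1/2}+n^{-1/2})$. Replacing one source observation changes $\Gamma$ by at most $C/m$, and replacing one target observation changes it by at most $2/n$. McDiarmid's inequality gives
$$P(\Gamma>\mathbb E\Gamma+t)\le\exp\Big(-\frac{2t^2}{C^2/m+4/n}\Big),$$
which proves the claim. ∎

**Proof of Theorem 2.** Add the exceptional set of Lemma B.2 to $\mathcal N$, and put $\zeta^*=(\theta,B^*)$. Since $\Psi(\zeta^*)=0$, on the event of Lemma B.3 we have
$$\|\Psi(\hat\zeta)\|\le\|\hat\Psi(\hat\zeta)\|+\Gamma\le\|\hat\Psi(\zeta^*)\|+\Gamma\le2\Gamma\le C\varepsilon .\tag{B.1}$$
This proves the bound on $\mathcal D$.

Let $\mathcal O$ be the finite set of renumberings of $\zeta^*$. Measure distances through the entries of $(\Pi_W,h_1,\dots,h_c,B)$. The $\nu_k$ are independent, so $B\mapsto(f_1,\dots,f_c)$ is a linear isomorphism onto $\mathcal F^c$. By Lemma B.2, finitely many of the functions
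$$\zeta\mapsto\langle\Psi(\zeta),\psi(y)\rangle=\Big\langle\sum_jh_jf_j-T,\phi_y\Big\rangle$$
form a smooth map with injective differential at $\zeta^*$. Each is bounded in absolute value by $\|\Psi(\zeta)\|$, because $\|\psi(y)\|=1$. Hence, for some $\kappa>0$,
$$\|\Psi(\zeta)\|\ge\kappa\operatorname{dist}(\zeta,\mathcal O)\tag{B.2}$$
near $\zeta^*$, and by symmetry near all of $\mathcal O$. By Theorem 1, the continuous function $\Psi$ has no other zeros. Compactness extends Eq. (B.2) to all of $\mathcal C$, with a smaller $\kappa$.

Eqs. (B.1) and (B.2) show that, after renumbering, $\Pi_{\hat W}$, $\hat h_i$ and $\hat B$ are within $C\varepsilon$ of their true values. The formulas in Eq. (3) are smooth near $(B^*,\tilde\pi)$, and $\|\tilde\pi_m-\tilde\pi\|\le C\varepsilon$. For $\varepsilon\le\varepsilon_0$, the estimates $\hat Q$ and $\hat\alpha$ are therefore well defined and satisfy the same bound. ∎
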